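\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\leaf}{\mathcal N_{\mathrm{leaf}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE\bf Q-Tree Tracking: Competitive Online Maintenance of Hierarchical Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study an agent that maintains a tree abstraction while its map, attention and resources change, and that pays for every split and merge.
Costs are nonnegative and additive over the tree, are fixed independently of the agent's random choices, and are revealed one round at a time.
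The shortfall from the best information-bottleneck tree is such a cost.
For hierarchies of depth $\ell$, with at most $b$ ways to split a cell and at most $W$ splits in a tree, we give a randomized algorithm whose expected cost is within a factor $O(\ell^2\log(b\ell\log W))$ of the best sequence of trees in hindsight.
We prove a lower bound of $\Omega(\ell^2\log b)$ on a family of hierarchies for which the two bounds match whenever $b\ge\ell$.
For the quadtree on $N$ cells, our ratio is $O(\log^2N\log\log N)$.
On that quadtree, randomized algorithms need ratio $\Omega(\log N/\log\log N)$ and deterministic ones need $2^{\Omega(\sqrt{\log N})}$, even for occupancy grids.
\end{abstract}

\section{Introduction}

An agent with limited resources benefits from describing some parts of its environment finely and others coarsely.
Which parts deserve detail changes as the agent moves, and multi-resolution planners therefore revise their trees many times during a mission \cite{Hauer}.

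Larsson, Maity and Tsiotras \cite{LMT} gave a principled way to choose such a tree.
They restricted the information bottleneck (IB) objective \cite{Tishby} to quadtrees and showed that a recursion, Q-tree search, finds the optimum.
Later work has treated planning \cite{LMTplan}, hard resource constraints \cite{LMTmilp,LMTdual} and sample-based search \cite{Jin}.
The same type of recursion applies when a cell can be split in several ways \cite{Donoho}.

These methods choose the tree for one distribution and one resource level, and do not charge for replacing one tree by another.
Once that charge is included, repeating the search can be arbitrarily wasteful.
If the gain from a split alternates between $+\eta$ and $-\eta$, the agent splits and merges forever, however small $\eta$ is.
Thus, we would like to know whether an agent can stay close to the best abstraction without spending its resources on rebuilding it.

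This question is a metrical task system \cite{BLS}, but the number of states is exponential in the number $N$ of cells, and the general bound of \cite{BCLL} gives ratio $O(N^2)$.
Relaxing a quadtree to a vector and applying convex function chasing \cite{Sellke,AGGT} gives $O(N)$.
This is the best published guarantee we know of, and linear dependence on the dimension is necessary for convex chasing in general \cite{Christianson}.
Prediction with prunings \cite{HS} competes with a fixed tree and does not charge for changes.
Online tree caching \cite{Bienkowski} does charge for them, but each of its requests concerns the presence of a single node, whereas being a leaf is a joint property of a node and its parent.
The closest work is that of Bubeck, Coester and Rabani \cite{BCRupper,BCRlower}, who found the ratio $\Theta(\ell^2)$ for maintaining one root-to-leaf path in an evolving binary tree of depth $\ell$.
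An abstraction has many branches at once, and one merge can discard all of them.

In this paper, we show that a whole tree can be maintained with nearly the same dependence on depth as one path.
For nonnegative additive costs chosen in advance, our randomized algorithm has ratio $O(\ell^2\log(b\ell\log W))$, where $b$ bounds the number of ways to split a cell and $W$ bounds the size of a tree (Theorem~\ref{thm:main}).
For quadtrees this replaces $O(N)$ by $O(\log^2N\log\log N)$.
The bound is attained up to a constant on some hierarchy whenever $b\ge\ell$, and up to a factor $\log\ell$ for every $b\ge2$ (Theorem~\ref{thm:choice}).
For the quadtree, where $b=1$, we show that a ratio polynomial in the depth is unavoidable and can only be reached with randomization (Theorem~\ref{thm:quad}).
In that case our bounds are roughly a factor $\ell$ apart.

Several ingredients come from earlier work.
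Combining online algorithms by exponential weights is the method of \cite{BB}, and shifted exponentials with a separate scale for each state appear in \cite{BCLL}.
Copies of an algorithm started at different times are used for adaptive regret in \cite{HazanS} and, with switching costs, in \cite{DM}.
Our contribution is an invariant that survives recursion through the hierarchy with a loss of only $1+O(1/\ell)$ per level.
The first lower bound adapts the three-stage construction and the escape prices of \cite{BCRlower}.
The second uses a two-block recursion in the spirit of \cite{BKRS}, together with a new way to force a choice between two branches of a fixed tree.

Section~\ref{sec:prelim} reviews hierarchies and the Q-function, and Section~\ref{sec:problem} states the online problem.
Section~\ref{sec:alg} presents the algorithm and its guarantee.
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.
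All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hierarchical Decompositions}

\begin{definition}\normalfont
A \emph{hierarchy} is a finite rooted structure in which each node $t$ has a set $\Sigma(t)$ of at most $b$ \emph{splits}.
Each split $\sigma$ has a weight $w(\sigma)\ge1$ and a set $\C(\sigma)$ of at least two children.
Every node except the root is a child of exactly one split.
The \emph{height} of $t$ is the largest number of splits on a downward path from $t$.
The \emph{depth} $\ell\ge1$ is the height of the root.
\end{definition}

\begin{definition}\normalfont
A \emph{tree} rooted at $t$ is either the single leaf $t$, or a split $\sigma\in\Sigma(t)$ together with a tree rooted at each child of $\sigma$.
Its set of leaves is $\leaf(\T)$, and its \emph{size} $|\T|$ is the total weight of its splits.
The largest size of a tree is $W$.
\end{definition}

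The \emph{growth} $g(\T,\T')$ is the total weight of the splits that are in $\T'$ and not in $\T$.
The distance between two trees is $D(\T,\T')=g(\T,\T')+g(\T',\T)$.

The quadtree on $N=4^\ell$ cells has $b=1$ and unit weights.
In this case $D$ counts nodal expansions and merges, so it is the distance in the graph of neighboring trees of \cite{LMT}.
Hierarchies with $b>1$ include dyadic partitions in which the axis of each cut is chosen, and decision trees with $b$ available tests.
Changing the split at a node requires rebuilding the tree below it.

\subsection{The Information Bottleneck and the Q-function}

Let $(X,Y)$ have a joint distribution $p(x,y)$ on finite sets.
Suppose that each node is a subset, or \emph{cell}, of the range of $X$, that the root is the whole range, and that each split partitions its cell.
A tree $\T$ then defines the random leaf $T$ containing $X$, and its IB value is
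\[
L_Y(\T;\beta)=I(T;Y)-\tfrac1\beta I(T;X)=\sum_{\sigma\in\T}\Delta L(\sigma).
\]
The second equality is the chain rule.
For $\sigma\in\Sigma(t)$, with $Z$ the child of $\sigma$ containing $X$, the gain is
$\Delta L(\sigma)=p(t)\,[\,I(Z;Y\mid X\in t)-H(Z\mid X\in t)/\beta\,]$, or zero if $p(t)=0$.
Information is measured in nats.
The Q-function of \cite{LMT}, with a maximum over splits added, is
\begin{equation}\label{eq:Q}
Q(t)=\max\Big\{0,\ \max_{\sigma\in\Sigma(t)}\Big[\Delta L(\sigma)+\sum_{t'\in\C(\sigma)}Q(t')\Big]\Big\}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

The agent starts at the tree $\T_0$ consisting of the root alone.
In round $k=1,2,\dots$ it sees numbers $c_k(t)\ge0$ and $c_k(\sigma)\ge0$, which define the \emph{service cost}
\begin{equation}\label{eq:cost}
f_k(\T)=\sum_{t\in\leaf(\T)}c_k(t)+\sum_{\sigma\in\T}c_k(\sigma).
\end{equation}
It then chooses $\T_k$ and pays $f_k(\T_k)+D(\T_{k-1},\T_k)$.
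Any exchange rate between the two terms can be absorbed into $c_k$.
The costs are arbitrary but are fixed independently of the agent's random choices.

An algorithm is \emph{$R$-competitive} if, on every finite sequence, its expected total cost is at most $R$ times that of the best sequence of trees, plus a constant independent of the costs.
Our upper bound needs no additive constant, and our lower bounds allow one.

\begin{proposition}\label{prop:short}\normalfont
For every $p(x,y)$ and $\beta>0$, the \emph{IB shortfall}
$f(\T)=\max_{\T'}L_Y(\T';\beta)-L_Y(\T;\beta)$
has the form \eqref{eq:cost}, with
\[
c(t)=Q(t),\qquad c(\sigma)=Q(t)-\Delta L(\sigma)-\sum_{t'\in\C(\sigma)}Q(t')\quad\text{for }\sigma\in\Sigma(t).
\]
\end{proposition}

Hence the model allows the map $p(y|x)$, the attention $p(x)$ and the resource parameter $\beta$ to change in every round.
The shortfall is zero at the output of Q-tree search, so a competitive ratio cannot be made small by a cost common to all trees.

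\section{Algorithmic Solution}\label{sec:alg}

We build the algorithm from the bottom of the hierarchy upward.
Each node mixes between remaining a leaf and following algorithms for its children that were started at various times.
Fix $\gamma\in(0,1]$ and set
\begin{equation}\label{eq:par}
\varepsilon=\frac{\gamma}{10\ell},\quad
J=\Big\lceil\log_2\frac{2W}{\varepsilon}\Big\rceil,\quad
\Lambda=2\ln\frac{3b(J+1)}{\varepsilon},\quad
K=\frac{\Lambda+1}{\varepsilon},\quad
M=\frac{4K}{\varepsilon}.
\end{equation}

\subsection{Trackers}

For a sequence of trees $\T^*_k$ rooted at a common node, define
\[
B[s,e]=\sum_{k=s}^e f_k(\T_k^*)+M\Big(|\T_s^*|+\sum_{k=s+1}^e g(\T^*_{k-1},\T^*_k)\Big).
\]
This is the cost of the sequence in rounds $s,\dots,e$ when it is built from a leaf and growth has price $M$.

\begin{definition}\label{def:tracker}\normalfont
An \emph{$r$-tracker} for node $t$ and starting round $s$ is an online algorithm that begins with the leaf $\T_{s-1}=t$.
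In each round $k\ge s$ it outputs a random tree $\T_k$ rooted at $t$ and a \emph{charge} $v_k\ge0$ that depends only on the costs seen so far.
With $V_k=v_s+\dots+v_k$, it satisfies
\begin{enumerate}
\item[(a)] $\E\,[f_k(\T_k)+2g(\T_{k-1},\T_k)]\le v_k$;
\item[(b)] $M\,\E|\T_k|\le V_k$;
\item[(c)] $V_k\le rB[s,k]$ for every sequence of trees rooted at $t$.
\end{enumerate}
\end{definition}

Property (b) is what makes the recursion work.
It says that a tracker's tree is small compared with its accumulated charge, so its parent can afford to discard and rebuild that tree many times.
A node without splits has the $1$-tracker with $v_k=c_k(t)$.

\subsection{The Q-tree Tracking Algorithm}

Suppose trackers have been built for all children of $t$ and all starting rounds, with cumulative charges $V_k^{t',s'}$.
We build the tracker for $(t,s)$.
Every tracker uses its own independent random choices.
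Put $\delta=1/(e^\Lambda-1)$ and, for $0\le j\le J$,
\[
\tau_j=\frac{2^jM}{K},\qquad
\varphi_j(R)=\delta\max\{e^{R/\tau_j}-1,\,0\},\qquad
\psi_j(R)=\int_0^R\varphi_j(u)\,du .
\]
Both functions are convex and vanish for $R\le0$.
Also, $\varphi_j(R)\le1$ if and only if $R\le\Lambda\tau_j$.

The tracker keeps a nondecreasing \emph{clock} $\lambda_k$, with $\lambda_{s-1}=0$.
A \emph{candidate} is a triple $i=(\sigma_i,j_i,\xi_i)$, where $\sigma_i\in\Sigma(t)$, $0\le j_i\le J$, and $\xi_i$ is a nonnegative integer multiple of $\tau_{j_i}$.
It is \emph{born} in the round $s_i$ in which the clock first exceeds $\xi_i$.
From then on, its tree consists of $\sigma_i$ and the trees of the trackers $(t',s_i)$ for $t'\in\C(\sigma_i)$.
Its cumulative loss and its lead over the clock are
\begin{equation}\label{eq:G}
G_{i,k}=Mw(\sigma_i)+\sum_{n=s_i}^k c_n(\sigma_i)+\sum_{t'\in\C(\sigma_i)}V_k^{t',s_i},
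\qquad R_{i,k}=\lambda_k-\xi_i-G_{i,k},
\end{equation}
where $G_{i,k}=0$ before birth.
The \emph{active} set $\mathcal A_k$ consists of the candidates with $s_i\le k$ and $G_{i,k-1}\le2^{j_i}M$.
Algorithm~\ref{alg} gives one round, starting from $\Phi_{s-1}=0$.

\begin{algorithm}[ht]
\caption{Round $k$ of Q-tree tracking at $(t,s)$.}\label{alg}
Run round $k$ of the children's trackers\;
Compute $G_{i,k}$, tentatively taking $s_i=k$ for every unborn candidate\;
Let $F_k(\lambda)=\sum_i\varphi_{j_i}(\lambda-\xi_i-G_{i,k})$, summed over the unborn candidates and the previously born candidates that are still active\;
Let $\lambda_k$ be the largest $\lambda\in[\lambda_{k-1},\lambda_{k-1}+c_k(t)]$ with $F_k(\lambda)\le1$; the candidates with $\lambda_{k-1}\le\xi_i<\lambda_k$ are born\;
Give probability $x_{i,k}=\varphi_{j_i}(R_{i,k})$ to each $i\in\mathcal A_k$, zero to other candidates, and the remainder to the leaf $t$\;
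Draw an option from this distribution, maximally coupled with the previous option, and output its tree\;
Set $\Phi_k=\sum_{i\in\mathcal A_k}\psi_{j_i}(R_{i,k})$ and $v_k=(1+\varepsilon)(\lambda_k-\lambda_{k-1})-\Phi_k+\Phi_{k-1}$\;
\end{algorithm}

Under maximal coupling, the probability of switching into candidate $i$ is $\max\{x_{i,k}-x_{i,k-1},0\}$.
The next three lemmas assume that the children have $r$-trackers for some $1\le r\le2$.

\begin{lemma}\label{lem:count}\normalfont
The clock is well defined.
In each round, either $\lambda_k-\lambda_{k-1}=c_k(t)$ or the leaf has probability zero.
At most $1/\delta$ candidates have positive probability.
\end{lemma}

\begin{lemma}\label{lem:charge}\normalfont
Algorithm~\ref{alg} satisfies properties (a) and (b). In particular, $v_k\ge0$.
\end{lemma}

\begin{lemma}\label{lem:clock}\normalfont
For every sequence of trees rooted at $t$ and every $k\ge s$,
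\[
\lambda_k\le\frac{1+2\varepsilon}{1-\varepsilon}\,rB[s,k].
\]
\end{lemma}

Thus, the constant $M$ in property (b) passes from children to parent unchanged, while $r$ grows by a factor $1+O(\varepsilon)$.
Running the tracker for the root from round one gives our main result.

\begin{theorem}\label{thm:main}\normalfont
For every hierarchy, every $\gamma\in(0,1]$, every fixed finite sequence of costs of the form \eqref{eq:co} \label{eq:co}\end{theorem}

\end{document}

The LaTeX above breaks off at the statement of Theorem 4.5. The text below replaces everything from that theorem onward and completes the paper.

\begin{theorem}\label{thm:main}\normalfont
For every hierarchy, every $\gamma\in(0,1]$, every fixed finite sequence of costs of the form \eqref{eq:cost}, and every sequence of trees $\T_k^*$ with $\T_0^*=\T_0$, Q-tree tracking satisfies
\[
\E\sum_k\big[f_k(\T_k)+D(\T_{k-1},\T_k)\big]
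\le(1+\gamma)\sum_kf_k(\T_k^*)+2M\sum_kD(\T^*_{k-1},\T_k^*),
\]
where
\[
M=O\Big(\frac{\ell^2}{\gamma^2}\log\frac{2b\ell\log_2(2W)}{\gamma}\Big).
\]
With $\gamma=1$, it is $O(\ell^2\log(2b\ell\log_2(2W)))$-competitive.
On the quadtree with $N$ cells, it is $O(\log^2N\log\log N)$-competitive.
\end{theorem}

Note that the factor $M$ multiplies only the changes made by the comparison sequence.
Its service cost is matched within $1+\gamma$.

\subsection{Computation}

The charges depend only on the node and the starting round, so they can be computed once and shared.
In round $k$, each node has at most $k$ trackers.
Each tracker solves one monotone scalar problem and, by the proof of Lemma~\ref{lem:count}, needs $O(bJK)$ candidates.
The number of real operations and scalar problems is therefore polynomial in $k$, $1/\gamma$, $\log W$ and the number of nodes.
The number of rounds need not be known.

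\section{Worst-Case Examples}\label{sec:lower}

Our examples \emph{forbid} leaves and splits by giving them infinite cost.
We first show that IB shortfalls can reproduce such costs.
For the quadtree, the environment is the usual grid.
For any other hierarchy, take the environment $\prod_\sigma\C(\sigma)$, and let the split $\sigma$ partition its cell according to coordinate $\sigma$.

\begin{proposition}\label{prop:real}\normalfont
Let $\mathcal F$ be a finite family of costs of the form \eqref{eq:cost}, possibly with infinite entries, each of which vanishes at some tree.
For every $\zeta>0$, each $f\in\mathcal F$ can be replaced by a block of IB shortfalls, with binary $Y$, uniform $p(x)$ and one common $\beta$, so that the following hold.
\begin{enumerate}
\item The optimal offline cost increases by at most $\zeta$ per original round.
\item Every online algorithm for the shortfalls yields one for $\mathcal F$ that costs at most $\zeta$ more per original round. It is deterministic if the first one is.
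\end{enumerate}
\end{proposition}

\subsection{Hierarchies with a Choice of Split}

\begin{theorem}\label{thm:choice}\normalfont
For all $\ell\ge1$ and $b\ge2$, there is a hierarchy of depth $\ell$ with unit weights, at most $b$ splits per node, and $\log W=O(\ell\log(2\ell\log_2b))$, on which every randomized algorithm has ratio $\Omega(\ell^2\log b)$.
This holds for IB shortfalls with binary $Y$, uniform $p(x)$ and a suitable fixed $\beta$.
\end{theorem}

On this hierarchy Theorem~\ref{thm:main} gives $O(\ell^2\log(b\ell))$.
Its optimal ratio is therefore $\Theta(\ell^2\log b)$ whenever $b\ge\ell$.

\subsection{The Quadtree}

A quadtree offers no choice of split, so it is less clear how its agent can be made to guess.
We place a large block of cells beneath one branch.
Expanding that block protects the agent from costs in that branch, but makes it expensive to avoid costs in a sibling branch by merging their parent.

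\begin{theorem}\label{thm:quad}\normalfont
On the quadtree with $N$ cells, every randomized algorithm has ratio $\Omega(\log N/\log\log N)$, and every deterministic algorithm has ratio $2^{\Omega(\sqrt{\log N})}$.
Both bounds hold for IB shortfalls with binary $Y$, uniform $p(x)$ and a suitable fixed $\beta$, so only the occupancy grid needs to change.
\end{theorem}

\section{Conclusions}\label{sec:concl}

We have shown that, for nonnegative additive costs fixed in advance, a hierarchical abstraction can be maintained online with a competitive ratio nearly quadratic in its depth.
The size of the trees enters only through a double logarithm.
The quadratic dependence is necessary when splits can be chosen, and a nearly linear dependence is necessary for quadtrees.

We have not determined the exact ratio for quadtrees, which lies between $\log N/\log\log N$ and $\log^2N\log\log N$ up to constants.
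The work per round of our implementation also grows with time, and reducing it would matter for long missions.

\section*{Appendix}

\subsection*{A.1\quad Proof of Proposition \ref{prop:short}}

The stated coefficients are nonnegative by \eqref{eq:Q}.
Substituting them into \eqref{eq:cost} cancels $Q(t)$ at every node except the root, leaving $Q(\mathrm{root})-L_Y(\T;\beta)$.
This expression vanishes for the tree that follows a maximizer of \eqref{eq:Q} at each node.
Hence $Q(\mathrm{root})=\max_{\T}L_Y(\T;\beta)$.

\subsection*{A.2\quad Proof of Lemma \ref{lem:count}}

The function $F_k$ is continuous and nondecreasing, since only finitely many terms are nonzero on a bounded interval.
At $\lambda_{k-1}$, unborn candidates contribute zero.
Every other candidate contributes at most its previous probability, since its loss has not decreased.
Thus $F_k(\lambda_{k-1})\le1$ and $\lambda_k$ exists.
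If $\lambda_k<\lambda_{k-1}+c_k(t)$, then $F_k(\lambda_k)=1$, so the leaf has probability zero.

Every $i\in\mathcal A_k$ has $x_{i,k}\le1$, and therefore
\begin{equation}\label{eq:cap}
R_{i,k}\le\Lambda\tau_{j_i}.
\end{equation}
Fix $\sigma$ and $j$.
A candidate in $\mathcal A_k$ born before round $k$ also belongs to $\mathcal A_{k-1}$ and has $G_{i,k-1}\le K\tau_j$.
Applying \eqref{eq:cap} in round $k-1$ gives
\[
\lambda_{k-1}-(K+\Lambda)\tau_j\le\xi_i<\lambda_{k-1}.
\]
There are at most $K+\Lambda+1$ such candidates.
The candidates born in round $k$ have equal losses, so their leads differ by nonzero multiples of $\tau_j$.
At most $\Lambda+1$ of these leads lie in $(0,\Lambda\tau_j]$.

Let $\nu=3b(J+1)/\varepsilon\ge30$.
The number of candidates with positive probability is at most
\[
b(J+1)(K+2\Lambda+2)\le3b(J+1)K=\nu(2\ln\nu+1)\le\nu^2-1=1/\delta .
\]

\subsection*{A.3\quad Proof of Lemma \ref{lem:charge}}

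Write $\Delta_k=\lambda_k-\lambda_{k-1}$ and $l_{i,k}=G_{i,k}-G_{i,k-1}\ge0$.
For a candidate born in round $k$, regard its previous tree as the leaf $t$, and put $R_{i,k-1}=\lambda_{k-1}-\xi_i\le0$.
Then every $i\in\mathcal A_k$ satisfies
\[
x_{i,k-1}=\varphi_{j_i}(R_{i,k-1}),\qquad R_{i,k}-R_{i,k-1}=\Delta_k-l_{i,k}.
\]
Let $\T_{i,k}$ be the tree of candidate $i$.
Properties (a) and (b) for the children, together with $M\ge2$, give
\begin{equation}\label{eq:child}
\E[f_k(\T_{i,k})+2g(\T_{i,k-1},\T_{i,k})]\le l_{i,k},
\qquad M\,\E|\T_{i,k}|\le G_{i,k}.
\end{equation}
The options drawn at $t$ are independent of the candidates' trees, since all probabilities depend only on the costs.
When we switch into $i$, our growth is at most $|\T_{i,k-1}|+g(\T_{i,k-1},\T_{i,k})$.
Consequently,
\[
\E[f_k(\T_k)+2g(\T_{k-1},\T_k)]\le S_k+P_k,
\]
where, with sums over $\mathcal A_k$,
\[
S_k=\Big(1-\sum_ix_{i,k}\Big)c_k(t)+\sum_ix_{i,k}l_{i,k},
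\qquad
P_k=2\sum_i\max\{x_{i,k}-x_{i,k-1},0\}\,\E|\T_{i,k-1}| .
\]

By Lemma~\ref{lem:count}, we may replace $c_k(t)$ by $\Delta_k$ in $S_k$.
Convexity of $\psi_j$ then gives
\begin{align*}
S_k&=\Delta_k-\sum_ix_{i,k}(R_{i,k}-R_{i,k-1})\\
&\le\Delta_k-\sum_i\big[\psi_{j_i}(R_{i,k})-\psi_{j_i}(R_{i,k-1})\big]
\le\Delta_k-\Phi_k+\Phi_{k-1}.
\end{align*}
The last step uses that newborn candidates had zero potential, and that candidates leaving the active set had nonnegative potential.

If $x_{i,k}>0$, then $\varphi'_{j_i}(R_{i,k})=(x_{i,k}+\delta)/\tau_{j_i}$.
Convexity of $\varphi_{j_i}$ implies
\[
x_{i,k}-x_{i,k-1}\le(x_{i,k}+\delta)\Delta_k/\tau_{j_i}.
\]
Since $i$ is active, \eqref{eq:child} gives $\E|\T_{i,k-1}|\le K\tau_{j_i}/M$.
By Lemma~\ref{lem:count},
\[
P_k\le\frac{2K\Delta_k}{M}\sum_{i:\,x_{i,k}>0}(x_{i,k}+\delta)\le\frac{4K}{M}\Delta_k=\varepsilon\Delta_k.
\]
Thus $0\le S_k+P_k\le v_k$, which proves (a).

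For (b), we use $\xi_i\ge0$ and $\psi_j(R)\le R\varphi_j(R)$ to obtain
\[
M\,\E|\T_k|\le\sum_ix_{i,k}G_{i,k}
\le\sum_ix_{i,k}(\lambda_k-R_{i,k})
\le\lambda_k-\Phi_k .
\]
The right side is at most $V_k=(1+\varepsilon)\lambda_k-\Phi_k$.

\subsection*{A.4\quad Proof of Lemma \ref{lem:clock}}

The size of a tree is at most its earlier size plus the intervening growth.
Hence $B$ is monotone under inclusion of intervals.

In a round $n$ in which $\T_n^*$ is the leaf $t$, the clock advances by at most $c_n(t)=f_n(\T_n^*)$.
Divide the other rounds of $[s,k]$ into maximal intervals on which the comparison sequence uses the same split at $t$.
The values of $B$ on these intervals and the costs of the leaf rounds add up to $B[s,k]$.

Cut each interval into pieces from left to right, ending a piece as soon as its value of $B$ exceeds $MW/\varepsilon$.
Each cut adds at most $MW$ to the sum of the values, which is less than $\varepsilon$ times the value of the piece before the cut.
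The total over the pieces is therefore at most $1/(1-\varepsilon)$ times the total over the intervals.
It remains to show that each piece $[a,e]$ satisfies
\begin{equation}\label{eq:piece}
\lambda_e-\lambda_{a-1}\le(1+2\varepsilon)rB[a,e].
\end{equation}

Let $\sigma$ be the split used on the piece.
Let $j\ge0$ be the least integer with
\[
2^jM\ge r\min\{B[a,e],\,MW/\varepsilon\}.
\]
We have $j\le J$ because $r\le2$, and $2^jM\le2rB[a,e]$ because $B[a,e]\ge M$.
Let $\xi$ be the least multiple of $\tau_j$ that is at least $\lambda_{a-1}$.
If $\lambda_e\le\xi$, then $\lambda_e-\lambda_{a-1}\le\tau_j$.

Otherwise, the candidate $i=(\sigma,j,\xi)$ is born in a round $s_i\in[a,e]$.
Apply property (c) at each child of $\sigma$ to the corresponding subtrees of the comparison sequence.
This gives
\[
G_{i,n}\le rB[s_i,n]\le rB[a,n]\qquad(s_i\le n\le e).
\]
For $n<e$, the cutting rule gives $B[a,n]\le\min\{B[a,e],MW/\varepsilon\}$.
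Hence $G_{i,e-1}\le2^jM$, so $i\in\mathcal A_e$.
By \eqref{eq:cap}, $\lambda_e\le\xi+G_{i,e}+\Lambda\tau_j$.

In both cases,
\[
\lambda_e-\lambda_{a-1}\le rB[a,e]+(\Lambda+1)\tau_j=rB[a,e]+\varepsilon2^jM,
\]
and \eqref{eq:piece} follows.

\subsection*{A.5\quad Proof of Theorem \ref{thm:main}}

We claim that every node of height $h\le\ell$ has an $e^{5\varepsilon h}$-tracker for every starting round.
This holds for $h=0$.
Since $e^{5\varepsilon\ell}=e^{\gamma/2}\le1+\gamma\le2$, the three lemmas apply at every height.
The induction step follows from $V_k\le(1+\varepsilon)\lambda_k$ and
\[
\frac{(1+\varepsilon)(1+2\varepsilon)}{1-\varepsilon}\le e^{5\varepsilon}.
\]

Let $n$ be the last round.
The algorithm starts with no splits, so its total movement is at most twice its total growth.
By (a) and (c), its expected cost is at most $V_n\le(1+\gamma)B[1,n]$.
The stated inequality follows from $g\le D$, and the estimate for $M$ follows from \eqref{eq:par}.

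\subsection*{A.6\quad Proof of Proposition \ref{prop:real}}

First replace each infinite entry by $4W$.
This does not increase the offline cost.
Whenever an algorithm uses a forbidden leaf or split, we can substitute a tree of zero cost.
The substitution adds at most $4W$ to the movement, since all distances are at most $2W$.
We may therefore assume that all entries are finite.

Write $f(\T)=c(\mathrm{root})-\sum_{\sigma\in\T}a_\sigma$, where
\[
a_\sigma=c(t)-c(\sigma)-\sum_{t'\in\C(\sigma)}c(t')\qquad(\sigma\in\Sigma(t)).
\]
With uniform $p(x)$, we have $I(T;X)=\sum_{\sigma\in\T}e_\sigma$, where $e_\sigma=p(t)\ln|\C(\sigma)|>0$.
Choose $\mu>0$ so that $a_\sigma+\mu e_\sigma\ge0$ for every $\sigma$ and every $f\in\mathcal F$.

Let $h_\sigma$ be the difference of the indicators of the first two children of $\sigma$, scaled so that $\E h_\sigma^2=1$.
For $\sigma\in\T$, the function $h_\sigma$ is determined by $T$, and these functions are orthonormal.
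For $\sigma\notin\T$, we have $\E[h_\sigma\mid T]=0$.
In the grid this is because the support of $h_\sigma$ lies in one leaf.
In the product environment it is because $T$ does not depend on coordinate $\sigma$.

For a large integer $n$, set $\beta=n/\mu$ and
\[
p(Y=1\mid x)=\frac12+\frac1{\sqrt{2n}}\sum_\sigma\sqrt{a_\sigma+\mu e_\sigma}\;h_\sigma(x).
\]
Then $Y$ is uniform, and the binary entropy at $\frac12+u$ is $\ln2-2u^2+O(u^4)$.
It follows that
\[
nI(T;Y)=\sum_{\sigma\in\T}(a_\sigma+\mu e_\sigma)+O(1/n),
\qquad
nL_Y(\T;\beta)=\sum_{\sigma\in\T}a_\sigma+O(1/n),
\]
uniformly over the finitely many $\T$ and $f$.
Since $\min f=0$, the shortfall $f'$ satisfies $|nf'-f|\le\zeta$ for large $n$.

Replace $f$ by $n$ consecutive copies of $f'$.
An offline sequence can stay at one tree throughout the block, which proves the first claim.
For the second, simulate the given algorithm on the block and output the visited tree with least $f'$.
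Its $f$-cost is at most the service cost of the block plus $\zeta$.
Total movement does not increase, by the triangle inequality.

\subsection*{A.7\quad Proof of Theorem \ref{thm:choice}}

A \emph{game} is a finitely supported distribution on finite cost sequences.
Call it \emph{$A$-hard} if every deterministic online algorithm has expected cost at least $A$, even with the following two advantages.
It may choose its initial tree for free before the game is drawn.
It may also \emph{quit} in any round, after seeing that round's costs, by paying $2A$ in place of all remaining costs.

Suppose the expected offline cost of an $A$-hard game, starting and ending at the root, is at most $u$.
Independent repetitions then show that every randomized algorithm has ratio at least $A/u$.
If every round has a tree of zero cost, Proposition~\ref{prop:real} with small $\zeta$ transfers this bound to IB shortfalls, losing at most a factor of two.

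A sum $Z$ of $m$ independent signs has $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{m/3}$.
Hence, for $m$ fair coins,
\begin{equation}\label{eq:coins}
\E\min\{\#\mathrm{heads},\#\mathrm{tails}\}\le m/2-\sqrt m/4 .
\end{equation}

Let $q=\lfloor\log_2b\rfloor$.
We construct hierarchies $\mathcal H_h$ of depth $h+1$, each with an $A_h$-hard game whose costs are all zero or infinite.
Every outcome will have a \emph{solution}, which is a tree of size $u_h$ allowed in all rounds.
The root of $\mathcal H_h$ has $2^q$ splits, labeled by strings of $q$ bits.

\emph{Base case.}
Each split of $\mathcal H_0$ has two terminal children.
Draw a uniform string and forbid the root as a leaf.
In round $i\le q$, allow only the splits that agree with the first $i$ bits of the string.
In each round the algorithm must change its tree with probability at least $1/2$.
The quitting price $q$ covers one unit for every remaining round.
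Thus we may take $A_0=q/2$ and $u_0=1$.

\emph{Construction.}
Put $U_0=1$ and define
\[
\rho_h=A_h/U_h,\qquad m_h=q\lceil2\rho_h/q\rceil,\qquad U_{h+1}=2m_hU_h.
\]
Write $m=m_h$.
Each root split of $\mathcal H_{h+1}$ has $2m$ children, all copies of $\mathcal H_h$.
Let $u_{h+1}=1+2mu_h$, so that $U_h\le u_h\le2U_h$ for all $h$.
The root is forbidden as a leaf throughout the game.

A \emph{step} on a set of root splits draws a fresh outcome of the level-$h$ game.
It plays that outcome simultaneously in the first unused child of each split in the set.
Afterward, each of these children is locked to the solution by forbidding all other leaves and splits in it.
There are three stages.
\begin{enumerate}
\item Play $m$ steps on all root splits.
\item For each $i\le q$, play $m/q$ steps. For each step, toss a fair coin and use the splits whose $i$th bit equals the coin.
\item Choose a split used least often in stage 2, say $n_*$ times. Forbid the other root splits, and play $m-n_*$ steps on the chosen one.
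\end{enumerate}
The chosen split and the solutions of its children form a solution.
By \eqref{eq:coins}, $\E n_*\le m/2-\sqrt{mq}/4$.

\emph{Hardness.}
Set $A_{h+1}=(2m+\sqrt{mq}/4)A_h$.
Count every step of stages 1 and 3.
Count a step of stage 2 if it uses the split that the algorithm held just before the step.
After a quit, continue counting as if the algorithm held a fixed split.
The expected count is at least
\[
m+m/2+(m-\E n_*)\ge A_{h+1}/A_h .
\]
There are at most $3m$ steps, and $2A_{h+1}\ge(3m+1)A_h$.
We can thus divide the quitting price into $2A_h$ for the step in progress and $A_h$ for every later step.

It suffices to show that each counted step costs at least $A_h$ in expectation, given the past and the set of splits used.
In stage 1, identify the children in which the step is played.
The algorithm's subtree in its current copy gives an algorithm for the level-$h$ game with no greater movement.
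In stage 2, a change of root split builds at least $m$ locked subtrees.
This costs at least $mU_h\ge2A_h$, so we treat it as quitting the level-$h$ game.
In stage 3, only one root split is allowed.
The induction hypothesis applies in all three cases, so the new game is $A_{h+1}$-hard.

\emph{Parameters.}
We have $\rho_{h+1}=\rho_h(1+\sqrt{q/m_h}/8)$ and $\rho_0=q/2$.
Hence $2\rho_h\le m_h\le4\rho_h$, and
\[
\rho_h+\tfrac1{16}\sqrt{q\rho_h}\le\rho_{h+1}\le\rho_h+\tfrac18\sqrt{q\rho_h}.
\]
Thus $\sqrt{\rho_h}$ increases by $\Theta(\sqrt q)$ at each level, and $\rho_h=\Theta(q(h+1)^2)$.
Building and removing the solution costs $2u_h\le4U_h$, so the ratio is at least $\rho_h/4$.
Take $h=\ell-1$.
The largest tree has size $W=u_h$, which gives the stated bound on $\log W$.

\subsection*{A.8\quad Proof of Theorem \ref{thm:quad}}

We use the notion of hardness from the previous proof.
We first construct weighted hierarchies $\mathcal P_0,\dots,\mathcal P_k$ with $b=1$.
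Each has a marked terminal node.
In its game, splits have no service cost, and no terminal node other than the mark is ever charged.

\emph{Construction.}
Set
\[
\theta_h=\frac{772}{772+h},\qquad n_h=\lceil192/\theta_h\rceil,\qquad m_h=n_h^2,\qquad
A_0=m_k,\qquad A_{h+1}=\tfrac12m_hA_h .
\]
The hierarchy $\mathcal P_0$ is a single marked node, and its game charges $A_0$ in one round.

The root of $\mathcal P_{h+1}$ has a split of weight one into a left and a right copy of $\mathcal P_h$.
The right mark becomes the new mark.
The left mark receives a split into terminal nodes, called the \emph{shield}.
Its weight is the least number of the form $(4^j-1)/3$ that is at least $2A_h$, and is at most $9A_h$.
By induction, the total weight of $\mathcal P_h$ is at most $A_h$, since $1+2A_h+9A_h\le A_{h+1}$.

The game has $m_h$ independent steps, each equally likely to be left or right.
A left step plays the level-$h$ game in the left copy and forbids the root as a leaf.
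A right step plays it in the right copy and lets the root be a leaf at no cost.
The fully expanded left copy, including its shield, has zero service cost in a left step.
Thus every round has a tree of zero cost.

\emph{Hardness.}
Suppose the algorithm holds the shield just before a right step.
While it keeps the shield, it must keep the root split and play in the right copy.
Removing the shield costs at least $2A_h$, and we treat this as quitting the level-$h$ game.
Suppose instead that it lacks the shield just before a left step.
It must play in the left copy until it builds the shield, which we again treat as quitting.

Call a step \emph{exposed} in either of these cases.
Each step is exposed with conditional probability $1/2$, and then costs at least $A_h$ in expectation.
The quitting price $2A_{h+1}=m_hA_h$ covers $2A_h$ for the step in progress and $A_h/2$ for every later step.
Hence the game is $A_{h+1}$-hard.

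\emph{Offline cost.}
Let $u_h$ bound the expected offline cost, starting and ending at the root, with $u_0=A_0$.
We compare two strategies.
The first stays at the root during right steps, and splits the root to play each left step.
Apart from the smaller games, it pays at most $2m_h\le2A_h$.
The second expands the whole left copy and its shield at the start, plays only the right steps, and merges everything at the end.
Apart from the smaller games, it pays at most $2(1+A_h+9A_h)\le22A_h$.

Choose the strategy that plays fewer steps.
This choice is independent of the outcomes of the smaller games, so \eqref{eq:coins} allows
\[
u_{h+1}=(m_h/2-\sqrt{m_h}/4)u_h+24A_h.
\]
If $u_h\le\theta_hA_h$, then $192/\theta_h\le n_h\le193/\theta_h$ gives
\[
\frac{u_{h+1}}{A_{h+1}}
\le\theta_h\Big(1-\frac1{2n_h}\Big)+\frac{48}{n_h^2}
\le\theta_h\Big(1-\frac1{4n_h}\Big)
\le\theta_h\Big(1-\frac{\theta_h}{772}\Big)\le\theta_{h+1}.
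\]
The randomized ratio on $\mathcal P_k$ is therefore at least $1/\theta_k=\Omega(k)$.

\emph{Embedding in the quadtree.}
Represent each split of weight one by a quadtree split, using two of its four children.
Represent a shield of weight $(4^j-1)/3$ by a complete subtree of depth $j$.
In every round, forbid as leaves all nodes strictly between the top and bottom of that subtree.
It must then be absent or complete, and changing between these states costs exactly the weight of the shield.
Forbid all unused splits.

The allowed quadtrees now have the same costs and distances as the trees of $\mathcal P_k$.
The required depth is $k+O(\log A_k)=O(k\log k)$.
A quadtree of depth $\ell$ thus permits $k=\Omega(\ell/\log\ell)$, which proves the randomized bound.

\emph{Deterministic algorithms.}
Use the same construction with
\[
\theta_h=(3/4)^h,\qquad m_h=\lceil96/\theta_h\rceil,\qquad A_0=m_k,\qquad A_{h+1}=m_hA_h.
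\]
Against a deterministic algorithm, we can make every step exposed and choose the smaller sequences recursively in the same way.
After a quit, we finish the sequence arbitrarily.
By induction, the algorithm pays at least $A_h$ in every step or pays the quitting price, so its cost is at least $A_{h+1}$.

For every choice of steps, one of the two offline strategies plays at most $m_h/2$ of them.
Its cost is at most $m_hu_h/2+24A_h$, where $u_h$ now bounds the offline cost of every level-$h$ sequence.
Thus $u_h\le\theta_hA_h$ implies
\[
u_{h+1}/A_{h+1}\le\theta_h/2+24/m_h\le\theta_{h+1}.
\]
Repetition gives ratio at least $(4/3)^k$.
The embedding has depth $k+O(\log A_k)=O(k^2)$, so the ratio is $2^{\Omega(\sqrt\ell)}$.
Proposition~\ref{prop:real} transfers both bounds to occupancy grids, and $\ell=\log_4N$ completes the proof.

\end{document}
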